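# Seeds Suffice: The Reach of Dimension-Free Exact Consensus in Decentralized Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

SeedFlood keeps a whole network on one model by exchanging seeds and scalars, and its authors ask whether such dimension-free exact consensus can go beyond zeroth-order optimization. We bound what any protocol can gain, instance by instance. Suppose that an exact-consensus protocol with unlimited local computation reaches a target while sending $B$ bits across some cut of the network, after the rows and columns of all $L$ weight matrices have been randomly rotated. For every loss, if its update has rank $s$, then SeedFlood's own random subspace of rank $O(B+s)$ also reaches the target. For convex losses and updates of any rank, a multiscale extension of that subspace, of dimension $\tilde O(LB^2)$, reaches it up to $\epsilon$. This dimension is optimal up to logarithms, and one fixed zeroth-order protocol finds the model with $\mathrm{poly}(B,L,\log d,\log(1/\epsilon))$ forward passes. Neither dense nor rank-one perturbations alone give such a subspace. When all $d$ parameters are rotated jointly, every protocol needs $(1/3-o(1))k$ bits on every loss of intrinsic dimension $k$, convex or not. Finally, without convexity, backpropagation can be exponentially faster at finding the seeds.

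## 1 Introduction

A zeroth-order gradient estimate is determined by a seed and a scalar. SeedFlood [1] floods these pairs through a network, so that all clients apply the same updates at a cost per message that does not depend on the model size. Its authors single out one extension as especially valuable: keeping this form of consensus while using a stronger local optimizer. They also name the obstacle, which is that a general update has no evident encoding by seeds.

However, existing theory cannot say how much such an extension could achieve. Upper bounds concern particular algorithms, and lower bounds concern the hardest loss in a class. Neither excludes that, on the loss at hand, backpropagation with a clever compressor needs a few bits while seeds need a number that grows with the model.

We therefore compare seeds with an arbitrary rival on the same instance. The rival may be designed for that instance and may exploit the matrix structure of the layers. We ask only that it end in exact consensus and not depend on a preferred basis. Its success with few bits turns out to force good models into a small random subspace that is chosen without looking at the data or the rival.

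Our contributions are as follows.

- **Universality of seeds.** For arbitrary losses, what $B$ bits can reach is reached by $O(B)$ dense perturbations in the fully rotated model. In the layerwise model, rank-$s$ updates are matched by SeedFlood's subspace of rank $O(B+s)$ (Theorems 1 and 2).
- **An optimal subspace.** For convex losses, perturbations at all dyadic ranks compete with every $B$-bit protocol in dimension $\tilde\Theta(LB^2)$ (Theorem 3 and Proposition 1).
- **Completeness of zeroth-order training.** On convex losses, forward passes reproduce the performance of every such protocol at polynomial cost (Theorem 4).
- **Separations.** Dense or rank-one perturbations alone do not suffice, and the guarantee on forward passes fails without convexity (Propositions 2 and 3).

## 2 Background

### 2.1 Decentralized training with seeds

Clients $1,\dots,n$ on a connected graph hold losses $f_i$ and seek a common $\theta\in\mathbb R^d$ with small $f=\frac1n\sum_i f_i$. Here $\theta$ is the change to the pretrained weights. Seed-based communication appears in [1–4], and Ferret [5] projects first-order updates onto seeded directions. Dimension-free guarantees for such methods assume a Hessian of small trace or effective rank [4, 6, 7], while the bound for SeedFlood contains a factor $d$. Communication lower bounds, from [8] to the recent results for bandwidth-limited graphs [9], construct hard instances. We know of no earlier result that compares seeds with all protocols on each given loss.

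### 2.2 Random subspaces

The *intrinsic dimension* of a target set is the least dimension at which a uniformly random subspace meets it with probability $1/2$. Li et al. [10] introduced the notion and used it as an upper bound on description length. It is small in language-model fine-tuning [11]. Larsen et al. [12] and Cheng et al. [13] analyze it through conic geometry [14, 15], which guarantees an intersection only for convex targets. Klartag and Regev [16] treat arbitrary sets, using subspaces of dimension proportional to $d$. In source coding, sums of random dictionary vectors are optimal for Gaussian sources under squared error [17], and one codebook is nearly optimal for all quadratic distortions [18]. We need to handle arbitrary targets and matrix-structured rivals.

## 3 Method

We consider two models, each with a parameter space $\Theta$ of dimension $d$ and a group $\Gamma$ of basis changes. Unmarked norms are Euclidean.

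- **Full model.** $\Theta=\mathbb R^d$ and $\Gamma=SO(d)$, with $d\ge2$.
- **Layerwise model.** $\theta=(\theta_l)_{l\le L}$ with $\theta_l\in\mathbb R^{N_l\times N_l'}$ and $N_l,N_l'\ge3$. The group $\Gamma=\prod_l SO(N_l)\times SO(N_l')$ acts by $\theta_l\mapsto W_l\theta_lW_l'^\top$.

### 3.1 Multiscale perturbations

We model the shared generator as a source of independent standard Gaussians. Let $E^{\rm dense}_m$ be the span of $m$ Gaussian vectors in $\Theta$. SeedFlood uses
$$E^{\rm SF}_r=\{(U_lA_lV_l^\top)_l: A_l\in\mathbb R^{r\times r}\},$$
where $U_l$ and $V_l$ are Gaussian with $r$ columns.

We add perturbations of every dyadic rank. For each $j\ge 0$ with $2^j\le\min(N_l,N_l')$ and each $a\le r$, draw Gaussian matrices $U_{l,j,a}\in\mathbb R^{N_l\times2^j}$ and $V_{l,j,a}\in\mathbb R^{N_l'\times2^j}$. Set
$$E^{\rm MS}_r=\Big\{\Big(\sum_j\sum_{a,a'\le r}A_{l,j}[a,a']\,U_{l,j,a}V_{l,j,a'}^\top\Big)_l: A_{l,j}\in\mathbb R^{r\times r}\Big\}.$$
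The scale $j=0$ is SeedFlood's subspace, and $\dim E^{\rm MS}_r\le Lr^2(1+\log_2d)$.

### 3.2 A common search with scalar messages

The clients draw one subspace $E$ and each computes the same orthonormal basis of it. They run identical copies of the derivative-free solver of Lee, Sidford and Vempala [19] on the ball of radius $\rho$ in $E$. To answer a query $\theta$, each client evaluates and rounds $f_i(\theta)-f_i(0)$. The values are added along a spanning tree and the total is flooded back. All copies see the same answers, so consensus is exact.

### 3.3 Fewer messages for similar clients

When the losses have comparable curvature, the clients instead aggregate a finite-difference gradient of $f$ on $E$. Client 1 then takes a mirror step in the geometry of its own loss, using the same solver locally, and floods the new coefficients. This is the preconditioning idea of [20, 21], applied inside $E$.

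## 4 Theoretical Analysis

Proofs are in Appendices A–D. The letters $C$ and $c$ denote positive absolute constants.

**Setup.** A protocol may use any local computation and any shared or private randomness. All sets and maps are Borel. For a cut of the network we use the usual convention of two-party communication: the bits that have crossed it and the shared randomness determine which side speaks next and when the exchange ends. Every fixed message schedule qualifies. A protocol has *exact consensus* if all clients output the same $\theta$, for every combination of admissible local inputs and all coins.

**Definition.** Let $B\ge1$ be an integer. A set $S\subseteq\Theta$ is *$B$-reachable* if there are an exact-consensus protocol, losses $f_i$ and a cut with the following property. On the inputs $(f_i\circ Q)_i$, with $Q$ uniform in $\Gamma$, with probability at least $1/2$ at most $B$ bits cross the cut and the output satisfies $Q\theta\in S$.

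The main example is $S_{\nu,R}=\{\theta:f(\theta)\le\nu,\ \|\theta\|\le R\}$, but $S$ may also be defined by accuracy or stationarity. If the protocol commutes with $\Gamma$ in distribution, the rotation has no effect and the definition describes its performance on the instance itself. In the layerwise model this holds for the update rules of SGD, Muon, PowerSGD, SeedFlood, and LoRA trained by SGD from a Gaussian start. The definition also covers every guarantee stated for a rotation-invariant class of losses.

### 4.1 Arbitrary losses

**Theorem 1 (Bits and intrinsic dimension).** *Let $S$ be $B$-reachable in the full model. For $\delta\in(0,1)$ put $\beta=(\sqrt{B+1}+\sqrt{\log_2(1/\delta)})^2$.*

*(a) If $m\ge3\beta+2$, then $E^{\rm dense}_m$ meets $S$ with probability at least $1-\delta$.*

*(b) For an integer $w\ge1$, let $\mu_w$ be the expected maximum of $2^w$ independent standard normals, and let $T=\lceil2\beta\ln2/\mu_w^2\rceil$. Draw Gaussian vectors $z_{t,s}$ for $t\le T$ and $s\in\{0,1\}^w$. With probability at least $1-\delta$, there are seeds $s_1,\dots,s_T$ and one scalar $\alpha$ with $\alpha\sum_tz_{t,s_t}\in S$.*

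*(c) Conversely, suppose that $f$ is $G$-Lipschitz and known to one client, and that $S_{\nu,R}$ has intrinsic dimension $k$. Then flooding $\lceil k\log_2(1+2GR/\epsilon)\rceil$ bits gives exact consensus in $S_{\nu+\epsilon,R}$ with probability at least $1/2$.*

By (a), intrinsic dimension $k$ forces $k/3-O(\sqrt k)$ bits across every cut, on every loss. By (c), it therefore characterizes the cost of announcing a good model up to a logarithm. In (b) the seeds take $(2w\ln2/\mu_w^2+o(1))B$ bits as $B\to\infty$. This factor tends to $1$ as $w$ grows and is about $1.11$ for 32-bit seeds.

**Theorem 2 (SeedFlood's subspace is universal for low-rank updates).** *Let $S$ be $B$-reachable in the layerwise model, and suppose that its elements have rank at most $s\ge1$ in every layer. If $r\ge C(B+s)\log(2/\delta)$, then $E^{\rm SF}_r$ meets $S$ with probability at least $1-\delta$.*

The required rank depends on neither width nor depth. A subspace introduced in [1] to speed up aggregation thus competes with every way of encoding low-rank updates.

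### 4.2 Convex losses

Convexity holds, for example, for cross-entropy in the linearized regime of fine-tuning [22]. It lets us drop the rank restriction and search efficiently. The next two theorems are our main result.

**Theorem 3 (A subspace that competes with all protocols).** *Let $f$ be convex and $G$-Lipschitz, let $0<\epsilon\le GR$, and let $S_{\nu,R}$ be $B$-reachable in the layerwise model. Put*
$$\Lambda=\lceil\log_2(dGR/\epsilon)\rceil,\qquad r=\lceil CB\Lambda^4\rceil,\qquad \rho=R\,(dGR/\epsilon)^C.$$
*Then $E^{\rm MS}_r$ meets $S_{\nu+\epsilon,\rho}$ with probability at least $3/4$.*

We run the method of Section 3 with this subspace and radius in the layerwise model. In the full model we use $E^{\rm dense}_{\lceil CB\rceil}$ and $\rho=R$. The dimension $m$ of the subspace is then $\tilde O(LB^2)$ or $O(B)$, respectively.

**Theorem 4 (Completeness of zeroth-order training).** *In either model, let $f$ be convex, let each $f_i$ be $G$-Lipschitz, let $0<\epsilon\le GR$, and let $S_{\nu,R}$ be $B$-reachable.*

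*(a) On any connected graph, the protocol of Section 3.2 ends in exact consensus, and $f(\theta)\le\nu+2\epsilon$ with probability at least $2/3$. It uses $\tilde O(m^2)$ forward passes per client and $\tilde O(m^2)$ bits per edge.*

*(b) Suppose also that each $f_i$ is $H$-smooth, and that $f_1$, $\kappa f_1-f$ and $\kappa f-f_1$ are convex for some $\kappa\ge1$. Then the protocol of Section 3.3 has the same guarantee with $\tilde O(\kappa^2m)$ bits per edge and $\tilde O(\kappa^2m^2)$ forward passes per client.*

Here $\tilde O$ hides powers of the logarithms of $B$, $n$ and $GR/\epsilon$, of $\kappa$ and $2+HR/G$ in (b), and of $d$ in the layerwise model only.

The protocol knows neither $\nu$ nor the rival, so it competes with the best $B$-bit protocol for each instance. At fixed depth, whenever any such protocol needs only $\mathrm{polylog}(d)$ bits, $\mathrm{polylog}(d)$ forward passes suffice for inverse-polynomial accuracy. No condition on the Hessian spectrum is involved.

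The curvature condition in (b) holds when the clients average one convex per-sample loss over distributions with density ratios at most $\kappa$. For bounded $\kappa$ in the full model, the cost is then $\tilde O(B)$ bits per edge. In that model the square in the number of forward passes is also unavoidable. Convex minimization on an $m$-dimensional ball can require $\tilde\Omega(m^2)$ function values [23, 24], although its answer fits in $\tilde O(m)$ bits.

## 5 Separations

Proofs are in Appendix E. In Propositions 1 and 2, all losses are convex and $2$-Lipschitz, and the rival reaches $S_{\nu,1}$ with $\nu\le-c/d$. A subspace *succeeds* if it contains a point with $f<0$.

**Proposition 1 (The dimensions are optimal).** *Take $L$ layers of size $N\times N$ and an even $B\le2N$. For every distribution on subspaces of dimension at most $m$, there is a loss with a $B$-reachable target on which the subspace succeeds with probability at most $Cm/(LB^2)$. The rival's update has rank one. In the full model with $B\le d$, the corresponding bound is $Cm/B$.*

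**Proposition 2 (One kind of perturbation is not enough).** *Take one $N\times N$ layer with $N$ large, in the layerwise model.*

*(a) There is a loss with a $1$-reachable target on which $E^{\rm SF}_r$ succeeds with probability at most $80r/\sqrt N$.*

*(b) There is a loss with a $2$-reachable target on which $E^{\rm dense}_m$ succeeds with probability at most $1/10$ whenever $m\le cN$.*

Thus matrix-aware protocols can beat a dense random subspace by an unbounded factor, and Theorem 3 does not follow from the full model.

**Proposition 3 (Search needs convexity).** *For large $d$ there is a rotation-invariant distribution on smooth, $O(\sqrt d)$-Lipschitz losses with the following properties. Two gradients and $O(\log d)$ bits give exact consensus on a global minimizer, of value $-1$ and norm $2$, with probability at least $3/4$. Any method that uses $q$ function values reaches $f\le-1/2$ with probability at most $3(q+1)/d$.*

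## 6 Limitation

**Preferred bases.** For coordinate-dependent methods such as Adam or top-$k$, our results describe performance after a random change of basis. Some restriction of this kind is necessary. A basis vector can be named with $\log_2d$ bits, but the ball of radius $1/2$ around it has intrinsic dimension $\Omega(d)$.

**Consensus.** Appendix A extends the argument to guaranteed approximate consensus and to clients without data. It does not cover consensus that may fail with small probability, since clients with identical data could then detect this by hashing.

**Practical scale.** The layerwise bounds are informative only when $r$ is below the layer widths, so they do not predict performance at the budgets used in [1]. We count bits and forward passes, and ignore latency and local arithmetic. The subspace dimension is optimal up to logarithms, but we do not show that the $\tilde O(L^2B^4)$ cost in Theorem 4(a) is optimal for adaptive methods.

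## 7 Conclusion

Among basis-independent protocols with exact consensus, a small communication budget confines the reachable losses to those of a small seeded subspace. This holds for every loss in the full model and for low-rank updates, and for every convex loss in general. For convex losses forward passes also find the model. A superpolynomial gain from going beyond zeroth-order optimization must therefore come from non-convexity or from a preferred basis.

## Appendix A: From Protocols to Measures

We combine the rectangle property of protocols [25] with the usual counting argument of lossy source coding.

**Lemma 1.** *If $S$ is $B$-reachable, then some $\theta^\circ\in\Theta$ satisfies $\Pr_Q[Q\theta^\circ\in S]\ge2^{-B-1}$.*

*Proof.* Fix all coins $\omega$ and view the two sides of the cut as two parties. If the input pairs $(x,y)$ and $(x',y')$ give the same transcript $\tau$, then so does $(x,y')$. The first side has the same output on $(x,y)$ and $(x,y')$. The second has the same output on $(x,y')$ and $(x',y')$. Consensus on $(x,y')$ makes these outputs equal. Hence the output is a function $\theta(\omega,\tau)$.

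For fixed $\omega$ the transcripts are prefix-free, so at most $2^B$ of them have length at most $B$. Since $Q$ is independent of $\omega$,
$$\tfrac12\le\mathbb E_\omega\sum_{|\tau|\le B}\Pr_Q[Q\theta(\omega,\tau)\in S].$$
For some $\omega$ the sum is at least $1/2$, and one of its terms is at least $2^{-B-1}$. ∎

**Remark.** Our theorems use reachability only through Lemma 1. If the outputs are always within distance $\eta$ of each other, the same proof applies with $S$ replaced by its $\eta$-neighborhood. If one side of the cut has no data and must output a point of the target, its output is already a function of $(\omega,\tau)$, and no consensus assumption is needed.

## Appendix B: Arbitrary Losses

Write $\gamma$ for standard Gaussian measure.

**Fact 1 (Neeman [26, Theorem 1.4]).** *Let $M$ be positive semidefinite with unit diagonal and nonnegative entries, and let $(X_1,\dots,X_p)$ be centered Gaussian with covariance $M\otimes I_D$. Among sets $A_i\subseteq\mathbb R^D$ of prescribed Gaussian measures, parallel half-spaces with a common orientation maximize $\Pr[X_i\in A_i\ \forall i]$.*

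**Lemma 2 (Hitting an arbitrary set).** *Let $A\subseteq\mathbb R^D$ have $\gamma(A)\ge2^{-k}$, and put $\beta=(\sqrt k+\sqrt{\log_2(1/\delta)})^2$. Let $\mathcal C\subset\mathbb R^m_{\ge0}$ be a finite set of unit vectors with*
$$\mathbb E\max_{a\in\mathcal C}\langle a,g\rangle\ge\sqrt{2\beta\ln2},\qquad g\sim\mathcal N(0,I_m).$$
*For independent Gaussians $z_1,\dots,z_m$, with probability at least $1-\delta$ some $a\in\mathcal C$ has $\sum_ia_iz_i\in A$. Such a set $\mathcal C$ exists whenever $m\ge3\beta+2$.*

*Proof.* We may assume $\gamma(A)<1$. Choose $t$ with $\Pr[g_1\ge t]=\gamma(A)$, so that $t\le\sqrt{2k\ln2}$. The vectors $\sum_ia_iz_i$, for $a\in\mathcal C$, have covariance $M\otimes I_D$ with $M_{aa'}=\langle a,a'\rangle\ge0$. Apply Fact 1 to the complement of $A$, and then Gaussian concentration to the $1$-Lipschitz maximum:
$$\Pr[\text{all miss }A]\le\Pr\big[\max_{a}\langle a,g\rangle<t\big]\le\exp\Big(-\tfrac12\big(\sqrt{2\beta\ln2}-\sqrt{2k\ln2}\big)^2\Big)=\delta.$$

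For the last claim, let $F(g)$ be the maximum over all nonnegative unit vectors. We have $\mathbb EF\ge0$, $\mathbb EF^2\ge\mathbb E\|g_+\|^2=m/2$ and $\operatorname{Var}F\le1$. Thus $(\mathbb EF)^2\ge m/2-1\ge1.5\beta>2\beta\ln2$, and a fine enough finite subset works. ∎

### B.1 Proof of Theorem 1

Take $\theta^\circ$ from Lemma 1. If $\theta^\circ=0$, then $0\in S$ and (a) and (b) are trivial. Otherwise the set $A=\{z\ne0:\|\theta^\circ\|z/\|z\|\in S\}$ has $\gamma(A)\ge2^{-B-1}$, and (a) follows from Lemma 2.

For (b), split the coordinates into $T$ blocks of size $2^w$. Let $\mathcal C$ consist of the vectors with one entry $T^{-1/2}$ in each block and zeros elsewhere, as in sparse regression codes [17]. Its expected maximum is $\sqrt T\mu_w\ge\sqrt{2\beta\ln2}$, so Lemma 2 applies.

For (c), the ball of radius $R$ in $E^{\rm dense}_k$ has an $\epsilon/G$-net of at most $(1+2GR/\epsilon)^k$ points. The client floods the index of the best one. ∎

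### B.2 Proof of Theorem 2

Applying Lemma 2 to all $s$ columns at once would give $r=O(Bs)$. The next lemma makes the cost additive.

**Lemma 3 (Hitting a set of tuples).** *Let $A\subseteq(\mathbb R^D)^s$ have $\gamma(A)\ge2^{-k}$. If $r\ge C(k+s)\log(2/\delta)$, then with probability at least $1-\delta$ the span of $r$ Gaussian vectors in $\mathbb R^D$ contains $x_1,\dots,x_s$ with $(x_1,\dots,x_s)\in A$.*

*Proof.* We choose the $x_j$ in order. Let $p_j$ be the Gaussian measure of the section of $A$ at $x_1,\dots,x_j$, so $p_0\ge2^{-k}$ and $p_s\in\{0,1\}$. Given the earlier choices, $Y(x_j)=p_j/p_{j-1}$ has Gaussian mean $1$. Some integer $t\ge0$ satisfies $\gamma(Y\ge2^{t-1})\ge4^{-t-1}$, because otherwise
$$\mathbb EY\le\tfrac12+\sum_{t\ge0}2^t\gamma(Y\ge2^{t-1})<1.$$
Let $t_j$ be the least such $t$. By Lemma 2, a fresh batch of $C(t_j+1)$ Gaussians spans a point with $Y\ge2^{t_j-1}$ with probability at least $1/2$. Draw batches until this happens, and let $x_j$ be that point.

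At the end, $1\ge p_s\ge2^{-k}\prod_j2^{t_j-1}>0$. So the tuple lies in $A$, and $\sum_jt_j\le k+s$ on every run. The expected number of Gaussians used is at most $2C\,\mathbb E\sum_j(t_j+1)\le2C(k+2s)$. By Markov's inequality, twice this number suffices with probability $1/2$. Now repeat independently $\lceil\log_2(1/\delta)\rceil$ times. ∎

To prove the theorem, take $\theta^\circ$ from Lemma 1. Its orbit meets $S$, so its layers have rank at most $s$. Moving within the orbit, we may assume that $\theta_l^\circ=\Sigma_l$ is rectangular diagonal, possibly with signs, and supported on the first $s$ positions.

Then $W_l\Sigma_lW_l'^\top$ depends only on the first $s$ columns of $W_l$ and $W_l'$. These can be generated by Gram–Schmidt from $s$ Gaussian vectors. If $s$ is at least the width, we generate the whole matrix and fix the sign of its last column. Stack the $j$th Gaussian vectors of all layers and both sides into $x_j\in\mathbb R^D$, where $D=\sum_l(N_l+N'_l)$.

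This defines, outside a null set, a map $\phi(x_1,\dots,x_s)$ with the law of $Q\theta^\circ$. In each layer, its column and row spaces lie in the spans of the corresponding blocks of the $x_j$. Apply Lemma 3 to $A=\phi^{-1}(S)$, with the stacked columns of the $U_l$ and $V_l$ as the $r$ Gaussians. The resulting point of $S$ has column spaces inside those of $U_l$ and row spaces inside the column spaces of $V_l$. It therefore lies in $E^{\rm SF}_r$. ∎

## Appendix C: Convex Losses in the Layerwise Model

For updates of high rank, the orthogonal factors in Appendix B.2 are no longer spanned by a few vectors. We replace them, one side at a time, by combinations of a few Gaussian matrices. Products of tuples are taken layer by layer.

**Fact 2.** *Let $W$ be uniform on $\prod_lSO(N_l)$ with $N_l\ge3$, and let $F$ be $1$-Lipschitz for the norm $(\sum_lN_l\|X_l\|^2)^{1/2}$. Then $\Pr[F(W)\le\mathbb EF(W)-t]\le e^{-ct^2}$ for $t\ge0$.*

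This follows from the logarithmic Sobolev inequality on $SO(N)$ with constant $O(1/N)$ [27, Chapter 5], tensorization and the Herbst argument.

**Fact 3 (Gordon [14]).** *Let $\mathcal T$ be a set of unit vectors, and let $g,g_1,\dots,g_m$ be independent standard Gaussian vectors. With probability at least $1-e^{-t^2/2}$,*
$$\inf_{y\in\mathcal T}\Big(\sum_i\langle y,g_i\rangle^2\Big)^{1/2}\ge\sqrt{m-1}-\mathbb E\sup_{y\in\mathcal T}\langle y,g\rangle-t.$$

The next lemma is the Marcus–Pisier comparison [28], adapted to $SO(N)$.

**Lemma 4.** *Let $F$ be convex and positively homogeneous on $\bigoplus_l\mathbb R^{N_l\times N_l}$, and let $W$ be as in Fact 2. If the law of $Z$ is invariant under left multiplication by $\prod_l SO(N_l)$, then*
$$\mathbb EF(Z)\le3\,\mathbb E\max_l\|Z_l\|_{\rm op}\cdot\mathbb EF(W).$$

*Proof.* We first show that every $N\times N$ matrix of operator norm at most $1/3$ lies in the convex hull of $SO(N)$. The hull contains $0$, and it contains the diagonal sign matrices of determinant $1$. If a diagonal sign matrix $J$ has determinant $-1$, then the average of its $N$ single sign flips is $(1-2/N)J$, and $1-2/N\ge1/3$. So the hull contains all diagonal matrices with entries in $[-1/3,1/3]$. A signed singular value decomposition gives the claim.

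Now $Z$ has the law of $WZ$ with $W$ independent. Fix $Z$, put $M=\max_l\|Z_l\|_{\rm op}$, and write $Z=3M\,\mathbb EO$ for a random $O\in\prod_lSO(N_l)$. Then $\mathbb E_WF(WZ)\le3M\,\mathbb E_{W,O}F(WO)=3M\,\mathbb EF(W)$. Average over $Z$. ∎

**Lemma 5 (Replacing one side).** *Let $\sum_lN_l\le d$. Let $h$ be convex and $K$-Lipschitz on $\bigoplus_l\mathbb R^{N_l\times N_l}$, with $\Pr[h(W)\le\nu]\ge e^{-b}$ for some $b\ge1$. Let each $D_l$ be diagonal with entries of modulus in $[1,2]$. Let $X^1,\dots,X^m$ have independent $\mathcal N(0,1/N_l)$ entries in layer $l$. If $m\ge Cb\log(2L)$, then with probability at least $31/32$ there is $a\in\mathbb R^m$ with*
$$\|a\|\le Kd^2/\epsilon,\qquad h\Big(\sum_ia_iX^iD\Big)\le\nu+\epsilon.$$

*Proof.* Write $Z^i=X^iD$. Let $h^*$ be the convex conjugate of $h$, and put $\mathcal T=\{y:-h^*(y)\ge\nu+\epsilon\}$. If $\mathcal T$ is empty, then $h(0)=\sup_y(-h^*(y))\le\nu+\epsilon$ and we take $a=0$.

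*Step 1: the set $\mathcal T$ has small width.* Put
$$\sigma(y)^2=\operatorname{Var}\langle y,Z^1\rangle=\sum_l\frac{\|y_lD_l\|^2}{N_l}\ge\sum_l\frac{\|y_l\|^2}{N_l}.$$
For $y\in\mathcal T$ and any $W$ with $h(W)\le\nu$, we have
$$\langle y,W\rangle\le h(W)+h^*(y)\le-\epsilon.\tag{1}$$
By Cauchy–Schwarz, $|\langle y,X\rangle|\le\sigma(y)(\sum_lN_l\|X_l\|^2)^{1/2}$ for every $X$. Since $\sum_lN_l\|W_l\|^2\le d^2$, (1) gives $\sigma(y)\ge\epsilon/d$ on $\mathcal T$.

The same inequality shows that $F(X)=\sup_{y\in\mathcal T}\langle y,X\rangle/\sigma(y)$ satisfies the hypothesis of Fact 2. By (1), $F(W)\le0$ with probability at least $e^{-b}$, so $\mathbb EF(W)\le C\sqrt b$. Standard Gaussian norm bounds give $\mathbb E\max_l\|Z^1_l\|_{\rm op}\le C\sqrt{\log(2L)}$. Lemma 4 now yields $\mathbb EF(Z^1)\le C\sqrt{b\log(2L)}$.

*Step 2: the seeds detect every element of $\mathcal T$.* Each $\langle y,Z^i\rangle/\sigma(y)$ is the inner product of a unit vector with the standardized entries of $X^i$. By Fact 3 with $t=3$, with probability at least $31/32$,
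$$\|(\langle y,Z^i\rangle)_{i\le m}\|\ge\sigma(y)\ge\epsilon/d\qquad\text{for all }y\in\mathcal T.\tag{2}$$

*Step 3: duality.* Put $\varrho=Kd^2/\epsilon$. Sion's minimax theorem, with the compact ball on the minimizing side, gives
$$\min_{\|a\|\le\varrho}h\Big(\sum_ia_iZ^i\Big)=\sup_{y\in\operatorname{dom}h^*}\Big[-h^*(y)-\varrho\,\|(\langle y,Z^i\rangle)_i\|\Big].$$
For $y\notin\mathcal T$ the bracket is below $\nu+\epsilon$. For $y\in\mathcal T$, we have $-h^*(y)\le h(0)\le\nu+K\sqrt d$, since $\|W\|\le\sqrt d$. By (2) the bracket is then at most $\nu+K\sqrt d-Kd\le\nu$. ∎

### C.1 Proof of Theorem 3

Rescale so that $G=R=1$. We prove the bound $\nu+4\epsilon$, since replacing $\epsilon$ by $\epsilon/4$ only changes constants. We may assume $B\le d$, because otherwise the scale $j=0$ spans $\Theta$ almost surely. Put $b=(B+1)\ln2$.

*Step 1: round the spectrum.* By Lemma 1 and a signed singular value decomposition, there is a tuple $\Sigma$ of rectangular diagonal matrices with $\|\Sigma\|\le1$ and $\Pr[f(W\Sigma W'^\top)\le\nu]\ge e^{-b}$. Set to zero all entries of modulus at most $\epsilon/\sqrt d$. This moves $\Sigma$ by at most $\epsilon$, so now
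$$\Pr[f(W\Sigma W'^\top)\le\nu+\epsilon]\ge e^{-b}.\tag{3}$$
Round the modulus of each remaining entry up to a power of two. The result is $\bar\Sigma=D\Sigma$, with $D$ as in Lemma 5. Its nonzero entries lie in $\{2^{-t}:0\le t<\Lambda\}$.

*Step 2: replace the left factor.* Let $\mathcal V$ be the set of $W'$ for which the conditional probability in (3) is at least $e^{-b}/2$. Then $\mathcal V$ has measure at least $e^{-b}/2$.

Draw $X^1,\dots,X^{m_1}$ as in Lemma 5, with $m_1=\lceil Cb\Lambda\rceil$, and write $X(a)=\sum_ia_iX^i$. For each $W'\in\mathcal V$, the function $h(X)=f(X\Sigma W'^\top)$ is convex and $1$-Lipschitz. By Lemma 5, with probability at least $31/32$,
$$f(X(a)\bar\Sigma W'^\top)\le\nu+2\epsilon\quad\text{for some }\|a\|\le\varrho_1:=d^2/\epsilon.\tag{4}$$
By Fubini's theorem and Markov's inequality, with probability at least $15/16$ over the $X^i$, (4) holds on a set of $W'$ of measure at least $e^{-b}/4$. With probability at least $15/16$ we also have $\sum_i\|X^i\|^2\le16m_1d$. Fix $X^1,\dots,X^{m_1}$ with both properties.

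*Step 3: make the coefficients independent of $W'$.* The left side of (4) is $4\sqrt{m_1d}$-Lipschitz in $a$. The ball of radius $\varrho_1$ has a net of mesh $\epsilon/(4\sqrt{m_1d})$ and size at most
$$(1+8\varrho_1\sqrt{m_1d}/\epsilon)^{m_1}\le e^{Cm_1\Lambda}.$$
By pigeonhole, a single net point $a$ satisfies
$$\Pr_{W'}[f(X(a)\bar\Sigma W'^\top)\le\nu+3\epsilon]\ge e^{-Cb\Lambda^2}.$$

*Step 4: replace the right factor.* The function $h(Y)=f(X(a)\bar\Sigma Y^\top)$ is convex and $K$-Lipschitz with $K=4\varrho_1\sqrt{m_1d}$. Apply Lemma 5 with the widths $N_l'$, with $D=I$, and with fresh Gaussian tuples $Y^1,\dots,Y^{m_2}$, where $m_2=\lceil Cb\Lambda^3\rceil$. With probability at least $31/32$ it gives $a'$ with $\|a'\|\le Kd^2/\epsilon$ such that
$$\theta=X(a)\bar\Sigma Y(a')^\top\quad\text{satisfies}\quad f(\theta)\le\nu+4\epsilon.$$
With probability at least $15/16$ we have $\sum_i\|Y^i\|^2\le16m_2d$, and then $\|\theta\|\le(d/\epsilon)^C$. The total failure probability is at most $7/32<1/4$. This product of two seed combinations resembles the NOLA parameterization [29].

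*Step 5: remove the dependence on the spectrum.* In layer $l$, consider the diagonal positions at which $\bar\Sigma_l$ equals $2^{-t}$. Following the binary expansion of their number, split them into blocks $I_{l,t,j}$ of size $2^j$, with at most one block for each $j$. These blocks depend only on $\Sigma$. We have
$$\theta_l=\sum_{j}\sum_t\sum_{i,i'}2^{-t}a_ia'_{i'}\;X^i_l[:,I_{l,t,j}]\;Y^{i'}_l[:,I_{l,t,j}]^\top.$$

For fixed $(l,j)$, this sum uses at most $\Lambda m_1$ left factors and $\Lambda m_2$ right factors. The blocks in a layer are disjoint. Hence, after scaling by $\sqrt{N_l}$ or $\sqrt{N_l'}$, all the factors are independent standard Gaussian matrices with $2^j$ columns. Since $r\ge\Lambda\max(m_1,m_2)$, we can identify them in advance with distinct matrices among the $U_{l,j,\cdot}$ and $V_{l,j,\cdot}$. Under this coupling $\theta\in E^{\rm MS}_r$. ∎

## Appendix D: Proof of Theorem 4

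**Fact 4 ([19], Theorem 1, with approximate oracles as in Theorems 14, 15 and Lemma 19).** *Let $h$ be convex and $G$-Lipschitz on $\mathbb R^m$, let $\epsilon\le G\rho$, and put $P=2mG\rho/\epsilon$. A randomized algorithm minimizes $h$ over the ball of radius $\rho$ to within $\epsilon$, with constant probability, from $m^2\log^{O(1)}P$ values that are accurate to $G\rho P^{-O(1)}$.*

Repeating the algorithm and comparing values makes its failure probability as small as needed, at logarithmic cost. Let $\mathcal K$ be the ball of radius $\rho$ in $E$, and let $\theta^\star$ minimize $f$ on $\mathcal K$. By Theorem 3 or Theorem 1(a), $f(\theta^\star)\le\nu+\epsilon$ with probability at least $3/4$. It remains to minimize $f$ on $\mathcal K$ to within $\epsilon$, with failure probability at most $1/12$.

**Part (a).** Apply Fact 4 to $f-f(0)$. The local values are $O(G\rho)$ in modulus, so every rounded partial sum takes $O(\log(nP))$ bits. Each query costs one forward pass per client and two such messages per tree edge. This proves (a).

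**Part (b).** All gradients below are taken within $E$. Put $h=\kappa f_1$, and write $\Delta_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The hypotheses give $\Delta_f\le\Delta_h\le\kappa^2\Delta_f$. Starting from $\theta_0=0$, define
$$M_t(\theta)=\langle\nabla f(\theta_t),\theta-\theta_t\rangle+\Delta_h(\theta,\theta_t).$$

By smoothness, $m+1$ forward passes per client give $f(\theta_t)-f(0)$, $\nabla f(\theta_t)$ and $\nabla h(\theta_t)$ to any inverse-polynomial accuracy. Aggregating them costs $\tilde O(m)$ bits per edge. Client 1 can then evaluate $M_t$ with one forward pass. It applies Fact 4, rounds the result within $\mathcal K$, and floods an $\eta$-minimizer $\theta_{t+1}$ of $M_t$.

Since $M_t$ is $\kappa H$-smooth, for all $\theta\in\mathcal K$ and $\lambda\in(0,1]$,
$$\langle\nabla M_t(\theta_{t+1}),\theta-\theta_{t+1}\rangle\ge-\eta/\lambda-2\kappa H\rho^2\lambda.$$
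Inverse-polynomial choices of $\lambda$ and $\eta/\epsilon$ make the right side at least $-\epsilon/2$. As $\Delta_{M_t}=\Delta_h$, we obtain $M_t(\theta_{t+1})\le M_t(\theta^\star)-\Delta_h(\theta^\star,\theta_{t+1})+\epsilon/2$. Therefore
$$f(\theta_{t+1})\le f(\theta_t)+M_t(\theta_{t+1})\le f(\theta^\star)+(1-\kappa^{-2})\Delta_h(\theta^\star,\theta_t)-\Delta_h(\theta^\star,\theta_{t+1})+\epsilon/2.$$

As long as $f(\theta_{t+1})>f(\theta^\star)+\epsilon$, the quantity $\Delta_h(\theta^\star,\theta_t)$ exceeds $\epsilon/2$ and contracts by the factor $1-\kappa^{-2}$. Initially it is at most $2\kappa G\rho$. So an $\epsilon$-minimizer appears within $O(\kappa^2\log(4\kappa G\rho/\epsilon))$ rounds. Running this with $\epsilon/2$ in place of $\epsilon$ and returning the iterate with the best reported value proves (b). ∎

## Appendix E: Proofs of the Separations

Each example has two clients with the same loss. Client 1 sends one message and both clients decode it, so consensus is exact.

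**Lemma 6.** *There is an absolute constant $c_1\in(0,1)$ with the following property. For a unit vector $u\in\mathbb R^N$ and Gaussians $z_1,\dots,z_k$ with $k\le N$, let $x$ be the normalization of $\sum_i\operatorname{sign}(\langle u,z_i\rangle)z_i$. Then $\langle u,x\rangle\ge c_1\sqrt{k/N}$ with probability at least $3/4$.*

*Proof.* The component of the sum along $u$ is $\sum_i|\langle u,z_i\rangle|$. Each term is below $1/16$ with probability at most $1/16$. By Markov's inequality, this component is at least $k/32$ with probability at least $7/8$. The orthogonal component has expected squared norm $k(N-1)$, so its norm is at most $\sqrt{8kN}$ with probability at least $7/8$. The claim follows since $k\le N$. ∎

**Proof of Proposition 1.** For a layer $l$ and unit vectors $u,v$, let
$$f(\theta)=\lambda\|\theta\|-u^\top\theta_lv,\qquad\lambda=c_1^2B/(4N).$$
Rotations preserve this family. Client 1 sends $B/2$ signs for $u$ and $B/2$ signs for $v$, which define unit vectors $x$ and $y$ as in Lemma 6. The output is $xy^\top$ in layer $l$ and zero elsewhere. With probability at least $1/2$ it has $f\le-\lambda$.

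Let $\xi\in\Theta$ equal $uv^\top$ in layer $l$ and zero elsewhere, and let $P_E$ be the projection onto $E$. The subspace succeeds only if $\|P_E\xi\|>\lambda$. For uniformly random $(l,u,v)$ we have $\mathbb E\|P_E\xi\|^2\le m/(LN^2)$. So for some $(l,u,v)$ the success probability is at most $m/(LN^2\lambda^2)\le Cm/(LB^2)$.

In the full model, the same argument applies to $f(\theta)=\lambda\|\theta\|-\langle u,\theta\rangle$ with $\lambda=\frac{c_1}2\sqrt{B/d}$. ∎

**Proof of Proposition 2.** (a) Let $f(\theta)=\|\theta\|_{\rm op}/(80\sqrt N)-u^\top\theta v$. A shared Gaussian matrix $Z$ satisfies $|u^\top Zv|\ge1/4$ and $\|Z\|_{\rm op}\le10\sqrt N$ with probability at least $0.6$. On this event, one of $\pm Z/(10N)$ has norm at most $1$ and loss at most $-1/(80N)$. One bit selects it.

On $E^{\rm SF}_r$ we have $u^\top\theta v\le\|P_Uu\|\,\|P_Vv\|\,\|\theta\|_{\rm op}$, where $P_U$ and $P_V$ project onto the column spaces. Since $\mathbb E\|P_Uu\|\|P_Vv\|\le r/N$, Markov's inequality gives the claim.

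(b) Let $f(\theta)=\lambda\|\theta\|_*-u^\top\theta v$, with the nuclear norm and $\lambda=c_1^2/(2N)$. The protocol of Proposition 1 with $B=2$ reaches $f\le-\lambda$.

Take $m\le N$ dense Gaussian matrices $Z_i$. For large $N$, with probability at least $9/10$, every $\theta=\sum_ia_iZ_i$ with $\|a\|=1$ satisfies
$$\|\theta\|\ge N/2,\qquad\|\theta\|_{\rm op}\le C\sqrt N,\qquad u^\top\theta v\le C\sqrt m.$$
These follow from Fact 3, a net argument over three unit spheres, and Markov's inequality, respectively. Then $\|\theta\|_*\ge\|\theta\|^2/\|\theta\|_{\rm op}\ge N^{3/2}/(4C)$. Hence $f\ge0$ on the whole span when $m\le cN$. ∎

**Proof of Proposition 3.** Take smooth functions $\chi,\psi:\mathbb R\to[0,1]$. Let $\chi=1$ on $[-\frac18,\frac18]$ and $\chi=0$ outside $(-\frac14,\frac14)$. Let $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For independent uniform unit vectors $u,v$ and $t=\sqrt{2\ln d/d}$, put
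$$f(\theta)=\chi(\|\theta\|)\langle u,\theta\rangle+\chi(\|\theta-u\|)\langle v,\theta-u\rangle-\chi(\|\theta\|-2)\,\psi\Big(\frac{\langle v,\theta\rangle}{t\|\theta\|}\Big).$$
The three terms have disjoint supports, and the first two are at least $-1/4$. We have $\nabla f(0)=u$ and $\nabla f(u)=v$. Client 1 therefore learns $v$ from two gradients and sends $\lceil8c_1^{-2}\ln d\rceil$ signs. By Lemma 6, $f(2x)=-1$ with probability at least $3/4$.

Now consider a method that uses function values. Count its output as query $q+1$, and assume $q+1\le d$. Answer all queries using only the first term of $f$. This run agrees with the true run until some query has $\|\theta-u\|<1/4$ or $\langle v,\theta\rangle>t\|\theta\|$, and the method fails unless this happens.

The queries in this run are independent of $v$. So the second event has total probability at most $(q+1)e^{-dt^2/2}=(q+1)/d$.

For the first event, orthonormalize the queries in order, adding a new direction whenever a query lies in the current span. Each direction depends only on the coins and on the inner products of $u$ with earlier directions. By rotation invariance, these inner products are distributed as the first $q+1$ coordinates of $u$. The projection of $u$ onto the span thus has expected squared norm $(q+1)/d$. The first event requires that squared norm to be at least $15/16$, so it has probability at most $16(q+1)/(15d)$. The two bounds sum to less than $3(q+1)/d$. ∎
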